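# Sharp Approximation Ratios for Sequential Bregman Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order-$m$ tensor can be clustered by running an $\alpha$-approximate one-way algorithm independently on each mode. Sra, Jegelka and Banerjee [14] showed that for a Bregman divergence $B_f$ with curvature ratio $\kappa$ this gives an $O(\alpha m\kappa)$ approximation. We study the cheaper sequential method, which replaces each cluster by its mean before turning to the next mode. For matrices and exact subroutines this can only help. We show that from three modes on it can do much worse, and we determine by how much. (i) For every $f$, the sequential ratio divided by $m$ tends to exactly $\alpha\gamma(f)$, where $\gamma(f)$ is the largest ratio between the concave envelope of $1/f''$ and $1/f''$ itself. For $\alpha>1$, no ordering of the modes improves this constant. (ii) For fixed $\alpha$ and curvature ratio $\kappa$, the worst ratio has order $\kappa^{1-2^{1-m}}\max\{1,m-\log_2\log_2\kappa\}$, whereas independent clustering achieves $O(m\sqrt\kappa)$. (iii) We find the order of growth in $m$ for every generator on the real line and every $\beta$-divergence. For $\beta>2$ it is $m^{\beta/2}$.

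---

## 1 Introduction

Tensor clustering partitions every mode of a tensor so that the entries of each resulting block are close to the block's mean. A standard route to approximation guarantees is to reduce it to ordinary clustering. The algorithm of [14], which we call INDEP, clusters the slices of the input along each of the $m$ modes and combines the $m$ partitions.

Each of these calls reads the whole tensor and ignores what the other calls have found. It is natural to compress along the way: cluster the first mode, replace each cluster by its mean, cluster the second mode of the smaller tensor, and continue. We call this algorithm SEQ. If each step at least halves its mode, all calls together read at most twice as many entries as the first.

SEQ also appears more accurate. Its last call optimizes the true objective given the other partitions. So for matrices, with exact subroutines and the same row partition, it is never worse than INDEP.

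Is compression safe for higher orders? It turns out that averaging can move data to a region where $f$ is more curved. Variation that was cheap to ignore then looks expensive, and later calls spend their clusters on it. The errors this causes move more data, so the effect compounds. This paper measures the effect sharply.

### 1.1 Results.

Let $f$ be twice continuously differentiable on an open interval $I$, with $f''>0$. Let $R_m(f,\alpha)$ be the worst-case ratio of SEQ on order-$m$ tensors with entries in $I$, when each call is $\alpha$-approximate. Put

$$
\kappa(f)=\frac{\sup f''}{\inf f''},\qquad 
\gamma(f)=\sup_S\; f''(ES)\,E\Big[\frac1{f''(S)}\Big], \tag{1.1}
$$

where $S$ ranges over finitely supported random variables in $I$. Then $1\le\gamma\le\kappa$, and $\gamma=1$ exactly when $1/f''$ is concave. We prove the following.

1. **Every divergence (§3).** We have $R_m(f,\alpha)\le\alpha m\gamma(f)$ and $R_m(f,\alpha)/m\to\alpha\gamma(f)$. For $\alpha>1$ the limit is the same however the order of the modes is chosen.
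2. **Bounded curvature (§4).** For fixed $\alpha$, the worst ratio subject to $\kappa(f)\le\kappa$ has order $\kappa^{1-2^{1-m}}\max\{1,m-\log_2\log_2\kappa\}$, uniformly in $m,\kappa\ge2$.
3. **Unbounded curvature (§5).** On $I=\mathbb R$, the ratio is finite exactly when $f''$ is doubling. Its order in $m$ is then given by an explicit formula.

**Implications.** The table compares the two algorithms for fixed $\alpha$. The $\beta$-divergence has $f''(x)=x^{\beta-2}$ on $(0,\infty)$. The bounds for INDEP are proved in §6.

| Setting | SEQ | INDEP |
|---|---|---|
| curvature $\kappa$, $m=2$ | $\Theta(\kappa^{1/2})$ | $O(\kappa^{1/2})$ |
| curvature $\kappa$, $m=3$ | $\Theta(\kappa^{3/4})$ | $O(\kappa^{1/2})$ |
| curvature $\kappa$, $m\ge2\log_2\log_2\kappa$ | $\Theta(m\kappa)$ | $O(m\kappa^{1/2})$ |
| $1\le\beta\le2$ (including KL) | exactly $\alpha m$ | at most $\alpha m$ |
| $\beta>2$ | $\Theta(m^{\beta/2})$ | $O(m)$ |

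On the real line $\gamma=\kappa$. Thus the expression $\alpha m\kappa$ from [14], which is not tight for INDEP, is the exact asymptotic ratio of SEQ. For exact subroutines, the bad outputs we construct cannot be improved by re-clustering any single mode. Alternating refinement in the style of [2] therefore has no improving step.

### 1.2 Related work

#### 1.2.1 Independent clustering

Anagnostopoulos et al. [1] and Puolamäki et al. [12] analyzed independent row and column clustering. The extension to tensors and Bregman divergences is due to [14] and its expanded version [9]. Their guarantee is $2^{\lceil\log_2m\rceil}\alpha\sigma_2/\sigma_1$, assuming $\sigma_1(x-y)^2\le B_f(x,y)\le\sigma_2(x-y)^2$ on the range of the data. When these inequalities are required throughout $I$, the best value of $\sigma_2/\sigma_1$ is $\kappa(f)$.

#### 1.2.2 Sequential methods and convexity

For matrices, compressing one mode before clustering the other appears in the double clustering of Slonim and Tishby [13] and in Beutel et al. [5]. The low-rank analogue is the sequentially truncated higher-order SVD [15]. It has the same factor $m$ in squared error as its independent counterpart, and Fahrbach and Ghadiri [8] showed that both factors are tight. We know of no earlier worst-case analysis of SEQ for general Bregman divergences.

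Concavity of $1/f''$ is the known criterion for joint convexity of $B_f$ [4], and it underlies subadditivity of $\Phi$-entropies [7, 10]. Our Lemma 3.1 is a quantitative form of that standard argument. The main contributions here are the matching lower bounds and the rates for finite $m$.

## 2 Sequential Tensor Clustering

### 2.1 Setup and Algorithm.

Throughout, $m\ge2$, $\alpha\ge1$ and $w=f''$. The divergence $B_f(x,y)=f(x)-f(y)-f'(y)(x-y)$ is summed entrywise over tensors.

We identify a partition of mode $j$ into at most $k_j$ clusters with the operator $P_j$ that replaces each slice by its cluster mean. Means are the optimal representatives [3]. The objective is $J=B_f(\boldsymbol A,P_1\cdots P_m\boldsymbol A)$, and its minimum is $J_{OPT}$.

For an averaging operator $P$ we have $B_f(\boldsymbol A,P\boldsymbol A)=\sum f(\boldsymbol A)-\sum f(P\boldsymbol A)$. Hence, if $P$ and $P'$ act on disjoint sets of modes,

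$$
B_f(\boldsymbol A,P'P\boldsymbol A)=B_f(\boldsymbol A,P\boldsymbol A)+B_f(P\boldsymbol A,P'P\boldsymbol A). \tag{2.1}
$$

**Algorithm.** SEQ starts from $\boldsymbol A_0=\boldsymbol A$. For $j=1,\dots,m$ it does the following.

1. Find $P_j$ for which $B_f(\boldsymbol A_{j-1},P_j\boldsymbol A_{j-1})$ is at most $\alpha$ times its minimum.
2. Set $\boldsymbol A_j=P_j\boldsymbol A_{j-1}$, stored as one weighted slice per cluster.

Let $S_j=B_f(\boldsymbol A,\boldsymbol A_j)$. Formally, $R_m(f,\alpha)$ is the least $R\le\infty$ such that $S_m\le RJ_{OPT}$ for all tensors, all $k_1,\dots,k_m$ and all runs.

### 2.2 Analysis.

All our bounds come from three numbers attached to a matrix. View a matrix as a function $Z(\xi,\eta)$ of independent row and column indices, and let $E_\xi$ and $E_\eta$ average out these indices. Its *losses* are

$$
a=E\,B_f(Z,E_\xi Z),\qquad b=E\,B_f(Z,E_\eta Z),\qquad c=E\,B_f(E_\xi Z,EZ). \tag{2.2}
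$$

Thus $a$ is the cost of merging the rows. The cost of merging the columns is $b$ before the rows are merged and $c$ afterwards. Merging everything costs $a+c$. Giving the matrix a *weight* multiplies all three losses by that weight.

We also write

$$
Q(x,y)=f(x)+f(y)-2f\Big(\frac{x+y}2\Big)=\int_{[x,y]}\min\{|t-x|,|t-y|\}\,w(t)\,dt, \tag{2.3}
$$

where $[x,y]$ is the interval between $x$ and $y$ in either order. Averaging two equally likely values costs $Q/2$.

**Lemma 2.1** (One step)**.** *For every run and every $j$, there are finitely many weighted matrices whose losses satisfy*

$$
\sum a=S_{j-1},\qquad \sum b\le J_{OPT},\qquad S_j-S_{j-1}\le\alpha\sum c .
$$

*Moreover, $S_1\le\alpha J_{OPT}$.*

*Proof.* Let $P_j^*$ be the $j$th partition of an optimal solution. Cut $\boldsymbol A$ into matrices, each weighted by its number of entries. The rows of a matrix form a product of clusters chosen in modes $1,\dots,j-1$. Its columns form a cluster of $P_j^*$. Its coordinates in later modes are fixed.

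Then $\sum a=S_{j-1}$, and $\sum b=B_f(\boldsymbol A,P_j^*\boldsymbol A)\le J_{OPT}$ by (2.1). Also $\sum c=B_f(\boldsymbol A_{j-1},P^*_j\boldsymbol A_{j-1})$ is the cost of a partition available to the $j$th call. By (2.1), that call pays $S_j-S_{j-1}$. For $j=1$ each matrix has one row, so $c=b$. □

We describe bad instances by *blueprints*. A blueprint gives each mode a nonempty finite set of $\pm1$ random variables. All variables are independent, have rational probabilities, and are unbiased unless stated otherwise. The blueprint also lists finitely many *terms* $Z_l$ with weights $\omega_l>0$. Each term is an $I$-valued function of at most one variable from each mode, and at most one term involves all $m$ modes.

To *erase* a variable is to average it out of every term. For a set $D$ with at most one variable per mode, let

$$
F(D)=\sum_l\omega_l\,E\,B_f(Z_l,E_DZ_l).
$$

Let $v$ belong to a mode not represented in $D$. Its *price* is $F(D\cup\{v\})-F(D)\ge0$. Erasing $v$ is *legal* if its price is strictly less than $\alpha$ times the price of every other variable of that mode.

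**Lemma 2.2** (Realization)**.** *For a blueprint with rational weights there is a tensor clustering instance with the following properties, up to a common scaling of costs.*

1. *Every choice $D$ of one variable per mode gives a feasible solution of cost $F(D)$.*
2. *After erasures in any set of modes, the optimal one-way cost in another mode equals the least price of its variables.*

*In particular, every sequence of legal erasures, one per mode, is a run of SEQ in that order.*

*Proof.* Rescale so that the term involving all modes, if there is one, has weight $1$. We first give weights to indices, and give each entry the product of the weights of its indices. The indices of a mode form the following groups:

- a pair for each variable of the mode, weighted by that variable's two probabilities;
- a singleton $\circ$ of weight $1$, and a singleton $*$ of large integer weight $W$;
- private singletons: each term $Z_l$ that misses some mode receives one, of weight $\omega_l$, in one mode that it misses.

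A *box* is a product of groups. Write $Z_l$ on the box formed by the pairs of its variables, its private singleton, and $\circ$ in the remaining modes. These boxes are distinct. Fill all other boxes with constants, using a different constant for each box.

Let $k_j$ be one less than the number of indices of mode $j$. Finally, remove the weights by replicating indices in proportion to them.

Merging the pair of $v$ and keeping all other indices apart erases $v$. It changes no constant box. This proves the first claim.

For the second claim, note that copies of an index have equal slices. Assigning slices to their nearest centers shows that some optimal clustering keeps copies together. That clustering must join two distinct indices, so the optimum equals the cheapest merge of two indices.

Merging a pair costs the price of its variable. Two indices from different groups have different entries where all other coordinates equal $*$, and erasures leave those entries unchanged. The cost of merging them therefore tends to infinity with $W$. Prices do not depend on $W$, and there are finitely many sets $D$, so a large $W$ suffices. □

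Legality consists of strict inequalities. We may therefore use real weights and perturb them to rationals, with an arbitrarily small change in the ratio.

A *plain term of loss $p$* on a sign takes two distinct values according to that sign, and is weighted so that averaging it costs $p$. An *amplifier* is a weighted matrix with $c>0$ in which $\xi$ consists of $d$ unbiased signs and $\eta$ is one unbiased sign.

**Lemma 2.3** (Chaining amplifiers)**.** *Let $T_1,\dots,T_n$ be positive integers with sum at most $m$, and let $b_0=c_0>0$. For $1\le i<n$, take an amplifier with $d_i\le T_i$ row signs and losses $(a_i,b_i,c_i)$ such that $d_ia_i\le T_ic_{i-1}$. Then*

$$
R_m(f,\alpha)\ge\frac{\alpha\,T_n\,c_{n-1}}{b_0+\dots+b_{n-1}} .
$$

*For $\alpha=1$, the outputs witnessing this bound cannot be improved by re-clustering one mode. If $n=2$ and $T_1=T_2=1$, the amplifier's signs may have any rational biases.*

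*Proof.* Multiply the weight of amplifier $i$ by $(1-\delta)^i$, where $\delta\to0$ at the end. This makes the inequalities $d_ia_i\le T_ic_{i-1}$ strict.

Divide the modes into consecutive phases of lengths $T_1,\dots,T_n$. Each leftover mode gets one unused variable. Each mode in a phase gets two variables, called *signal* and *noise*. Let $\eta_i$ be the product of the noise variables of phase $i$. The terms are:

- a plain term of loss $c_0$ on $\eta_1$;
- for each $i<n$ and each set of $d_i$ signals of phase $i$, a copy of amplifier $i$ with these signals as $\xi$ and with $\eta=\eta_{i+1}$, the copies sharing the amplifier's weight equally;
- on each signal of phase $n$, a plain term of loss $(1-\delta)\alpha c_{n-1}$.

At most one of these terms involves all modes. Erasing all noise variables costs $b_0+\dots+b_{n-1}$, which bounds $J_{OPT}$.

Now erase the signals in order. During phase $i$, every noise variable of that phase has price $c_{i-1}$. For $i>1$ this holds because the rows of amplifier $i-1$ have already been merged.

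For $i<n$, a signal of phase $i$ occurs in a fraction $d_i/T_i$ of the copies of amplifier $i$. Its price is therefore at most $d_ia_i/T_i<c_{i-1}$. In phase $n$ its price is $(1-\delta)\alpha c_{n-1}$. All erasures are legal, and the last phase alone gives the bound.

The same price estimates hold when the signals of all other modes have been erased. Lemma 2.2 and (2.1) then give the claim about re-clustering. When $n=2$ and $T_1=T_2=1$, no products of signs occur, so biases do not affect the proof. □

Taking $n=1$ shows that $R_m(f,\alpha)\ge\alpha m$ for every $f$, whatever the order of the modes.

## 3 The Asymptotic Ratio

**Lemma 3.1.** *Every matrix satisfies $c\le\gamma(f)\,b$. The supremum of $c/b$ over amplifiers equals $\gamma(f)$.*

*Proof.* For a random pair $(X,Y)$, put $V=X-Y$ and $S_\theta=Y+\theta V$. By Cauchy–Schwarz and (1.1),

$$
w(ES_\theta)(EV)^2\le w(ES_\theta)\,E[1/w(S_\theta)]\;E[w(S_\theta)V^2]\le\gamma\,E[w(S_\theta)V^2].
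$$

Multiply by $1-\theta$ and integrate over $[0,1]$. Taylor's formula gives $B_f(EX,EY)\le\gamma\,E B_f(X,Y)$. Apply this for each fixed $\eta$ to $X=Z$ and $Y=E_\eta Z$, and average over $\eta$. The result is $c\le\gamma b$.

By continuity, the supremum in (1.1) may be restricted to dyadic probabilities. Such an $S$ is a function of finitely many unbiased signs $\xi$. Let $Z=S+\tau\eta/w(S)$. As $\tau\to0$,

$$
b\sim\tfrac12\tau^2E[1/w(S)],\qquad c\sim\tfrac12\tau^2w(ES)\big(E[1/w(S)]\big)^2 .
$$

Hence $c/b\to w(ES)\,E[1/w(S)]$. □

**Theorem 3.2** (Exact asymptotic ratio)**.** *For every $f$,*

$$
\alpha m\le R_m(f,\alpha)\le\alpha\big(1+(m-1)\gamma(f)\big),\qquad \lim_{m\to\infty}\frac{R_m(f,\alpha)}m=\alpha\gamma(f).
$$

*The limit also holds when $\gamma(f)=\infty$.*

*Proof.* The first inequality was noted above, and the second follows from Lemmas 2.1 and 3.1.

Fix $g<\gamma$ and $\delta>0$. Take an amplifier with $b=1$ and $c\ge g$. Apply Lemma 2.3 with $n=2$, $c_0=\delta$, $T_1=\max\{d,\lceil da/\delta\rceil\}$ and $T_2=m-T_1$. This gives $R_m\ge\alpha(m-T_1)g/(1+\delta)$, where $T_1$ does not depend on $m$. □

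That instance was built for one order of the modes. One might hope to escape it by using a random order, or by always taking the cheapest remaining mode. The next theorem rules this out.

**Theorem 3.3** (No order helps)**.** *Let $\alpha>1$ and $M<\alpha\gamma(f)$. For all large $m$ there is an instance on which every rule for ordering the modes, adaptive or not, admits a run of cost at least $Mm\,J_{OPT}>0$.*

*Proof.* If $\gamma=1$, use Lemma 2.3 with $n=1$. Otherwise take an amplifier $Z$ with $c/b>\max\{1,M/\alpha\}$.

For a set $L$ of row signs, let $b(L)$ be the cost of averaging $\eta$ after $L$ has been averaged. It is positive because $c>0$. Replace $Z$ by $E_{L_0}Z$, where $L_0$ minimizes $b(L)$. This preserves $c$ and does not increase $b$. After rescaling we have $b=1$ and $b(L)\ge1$ for all $L$.

Choose levels $1=M_0<M_1<\dots<M_n$ with $M_i<\alpha M_{i-1}$ and $M<M_n<\alpha c$. One mode gets a single unused variable. Every other mode $j$ is *active* and gets variables $x_j^0,\dots,x_j^n$. Put a plain term of loss $M_i-1$ on $x_j^i$ for $0<i<n$, and one of loss $M_n$ on $x^n_j$.

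For $0\le i<n$ add a family $\mathcal G_i$ of terms, indexed by the outcomes of the following experiment. Each active mode independently receives label $0$ with probability $\varepsilon_i$, each label $l\in\{1,\dots,d\}$ with probability $\rho_i$, and otherwise no label. Draw also independent uniform signs $e_0,\dots,e_d$. The term is $Z$ evaluated at

$$
\eta=e_0\prod_{j\text{ labelled }0}x^i_j,\qquad \xi_l=e_l\prod_{j\text{ labelled }l}x_j^{i+1}.
$$

Its weight is that of $Z$, multiplied by the probability of the outcome and divided by $\varepsilon_i$. The signs $e_l$ make the arguments of $Z$ uniform even when a product is empty. Erasing a variable averages out the argument that contains it.

Fix a small $\delta>0$ and set $\varepsilon_0=1-\delta$. Choose $\rho_0,T_1,\varepsilon_1,\rho_1,\dots,T_{n-1},\varepsilon_{n-1},\rho_{n-1}$ in this order, all positive, so that

$$
\varepsilon_i+d\rho_i\le1,\qquad \frac{d\rho_i(a+c)}{\varepsilon_i}\le\delta,\qquad d(1-\rho_{i-1})^{T_i}\le\delta,\qquad(1-\varepsilon_i)^{T_i}\ge1-\delta .
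$$

None of these numbers depends on $m$. Whatever active modes are presented, erase $x^1$ in the first $T_1$ of them, $x^2$ in the next $T_2$, and so on. In the final phase, erase $x^n$ in all that remain.

Consider an unprocessed active mode after $x^k$ has been erased $t_k$ times. The family $\mathcal G_{k-1}$ contributes between $0$ and $\delta$ to the price of $x^k$. The family $\mathcal G_k$ contributes exactly

$$
(1-\varepsilon_k)^{t_k}\,E\,b(L),
$$

where $L$ is the set of nonzero labels of the modes in which $x^{k+1}$ has been erased. Here we used that different modes have independent labels.

This last contribution equals $1$ before phase $k$ and is at most $1$ during phase $k$. It is always at least $1-\delta$. Once phase $k+1<n$ is complete, $L$ contains all $d$ labels with probability at least $1-\delta$, so the contribution is at least $(1-\delta)^2c$. During phase $i$ the prices are therefore as follows.

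| Variable | Price |
|---|---|
| $x^i$ | at most $M_i+\delta$ |
| $x^k$, $k>i$ | at least $M_i$ |
| $x^{i-1}$ | at least $M_{i-1}-\delta$ |
| $x^k$, $k\le i-2$ | at least $(1-\delta)^2c$ |

For small $\delta$, all our erasures are legal. The last phase costs at least $(m-1-\sum_{i<n}T_i)M_n$. Erasing $x^0$ everywhere costs at most $1/(1-\delta)$. Take $\delta$ small enough that $(1-\delta)M_n>M$, and apply Lemma 2.2. □

**Remark 3.4** (The real line)**.** If $I=\mathbb R$, then $\gamma=\kappa$. Given $x$ and $s$, put mass $1-p$ at $s$, and place the remaining mass so that the mean is $x$. This gives $\gamma\ge(1-p)w(x)/w(s)$ for every $p\in(0,1)$.

## 4 Bounded Curvature

We next determine how many modes are needed before the full factor $\kappa$ appears. Assume $2\sigma_1\le w\le2\sigma_2$ with $\sigma_2/\sigma_1\le\kappa$. We use the standard inequalities (see [11])

$$
B_f(x,y)\ge\sigma_1(x-y)^2,\qquad B_f(x,y)\ge\frac{(f'(x)-f'(y))^2}{4\sigma_2}. \tag{4.1}
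$$

The second follows by inserting $w(t)/(2\sigma_2)\le1$ into $B_f(x,y)=\int_y^x(f'(t)-f'(y))\,dt$.

**Lemma 4.1.** *Every matrix satisfies $c\le2\sqrt\kappa\,(\sqrt{ab}+b)$.*

*Proof.* Let $Y=E_\xi Z$, $Y'=E_\eta Z$ and $z=EZ$. The variable $Y-z$ has mean zero and is independent of $Y'$. Hence

$$
c\le E\,(Y-z)(f'(Y)-f'(z))=E\,(Y-z)(f'(Y)-f'(Y')).
$$

Since $Y-z=E_\xi(Z-Y')$, we have $\|Y-z\|_2^2\le b/\sigma_1$. The triangle inequality through $f'(Z)$, together with (4.1), gives $\|f'(Y)-f'(Y')\|_2\le2\sqrt{\sigma_2}(\sqrt a+\sqrt b)$. Now apply Cauchy–Schwarz. □

**Theorem 4.2** (Ratio under a curvature bound)**.** *For $m\ge2$ and $\kappa\ge2$,*

$$
\sup_{f:\ \kappa(f)\le\kappa}R_m(f,\alpha)=\Theta\Big(\kappa^{1-2^{1-m}}\max\{1,\;m-\log_2\log_2\kappa\}\Big).
$$

*The lower constant is absolute, and the upper constant depends only on $\alpha$.*

*Proof.* Let $\ell=1+\lfloor\log_2\log_2\kappa\rfloor$. Then $\kappa^{2^{1-j}}\ge2$ for $j\le\ell$, and $\kappa^{2^{1-j}}<4$ for $j\ge\ell$.

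*Upper bound.* Measure costs in units of $J_{OPT}$. Lemmas 2.1 and 4.1, with Cauchy–Schwarz over the matrices, give

$$
S_j\le S_{j-1}+2\alpha\sqrt\kappa\,\big(\sqrt{S_{j-1}}+1\big).
$$

Put $u_j=64\alpha^2\kappa^{1-2^{1-j}}$, so that $S_1\le u_1$. For $2\le j\le\ell$ we have $u_{j-1}\le u_j/2$ and $4\alpha\sqrt{\kappa u_{j-1}}=u_j/2$. By induction, $S_j\le u_j$ for $j\le\min\{m,\ell\}$. Each later step adds at most $\alpha\kappa$, by Lemmas 2.1 and 3.1.

*Lower bound.* For $\kappa<144^2$, the bound $R_m\ge m$ suffices. Otherwise take $w(t)=1+(\kappa-1)(1-|t|)_+$ on $\mathbb R$. For $1\le h\le\sqrt\kappa$, consider the amplifier

$$
Z_h=\begin{pmatrix}-1-h&-1\\ 1&1+h\end{pmatrix}.
$$

Its rows avoid the peak of $w$, while its column means $\pm h/2$ lie on either side of the peak. By (2.3),

$$
a=\tfrac12Q(-1,1+h)\le3\kappa,\qquad b=\frac{h^2}8,\qquad c=\tfrac12Q\big(-\tfrac h2,\tfrac h2\big)\ge\frac{\kappa h}{24}.
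$$

For the last estimate, integrate over $|t|\le1/4$, where the kernel is at least $h/4$ and $w\ge3\kappa/4$.

Let $h_1=\sqrt\kappa$ and $h_{i+1}=12\sqrt{h_i}$. Then $144\le h_i\le\sqrt\kappa$ and $h_i\le144\,\kappa^{2^{-i}}$. Let $g_0=b_0=c_0=1$ and $g_i=g_{i-1}h_i/72$. As amplifier $i$, use $Z_{h_i}$ with weight $g_{i-1}/(3\kappa)$. Its losses satisfy

$$
c_i\ge g_i,\qquad a_i\le g_{i-1}\le c_{i-1},\qquad b_i=\frac{g_{i-1}h_i^2}{24\kappa}.
$$

Thus $b_1=1/24$ and $b_{i+1}=2b_i$ for $i\ge1$. Hence $b_0+\dots+b_{n-1}\le26\,b_{n-1}$ for $n\ge2$.

Apply Lemma 2.3 with $n=\min\{m,\ell\}$, $T_1=\dots=T_{n-1}=1$ and $T_n=m-n+1$. It gives

$$
R_m\ge\frac{(m-n+1)\,g_{n-1}}{26\,b_{n-1}}=\frac{(m-n+1)\,\kappa}{78\,h_{n-1}}\ge\frac{(m-n+1)\,\kappa^{1-2^{1-n}}}{78\cdot144},
$$

which has the required order. □

## 5 Unbounded Curvature

When $\gamma=\infty$, Theorem 3.2 shows that the ratio is superlinear in $m$. We now compute its order.

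For a compact interval $H\subset I$, let $\mu(H)=\int_Hw$ and $q(H)=|H|\,\mu(H)$. We abbreviate $q([x,y])$ to $q(x,y)$. We call $w$ *doubling*, with constant $\Delta\ge2$, if $\mu(H)\le\Delta\mu(H')$ for all intervals $H'\subset H$ with $|H'|\ge|H|/2$. In that case

$$
\frac{q(x,y)}{4\Delta}\le Q(x,y)\le B_f(x,y)\le q(x,y). \tag{5.1}
$$

The first inequality comes from the middle half of the interval in (2.3). The others follow from $B_f(x,y)=\int_{[x,y]}|x-t|\,w(t)\,dt$.

For $r\ge1$ define

$$
\Lambda(r)=\sup\Big\{\frac{\mu(H')}{\mu(H'')}:\ H',H''\subset H,\ \ |H'|=|H''|>0,\ \ q(H)\le r\,q(H')\Big\}.
$$

This is a curvature ratio between two intervals of equal length. The parameter $r$ limits how costly it may be to move data from one to the other.

**Theorem 5.1** (Order of growth)**.** *Let $I=\mathbb R$. If $w$ is doubling, then*

$$
R_m(f,\alpha)=\Theta\big(m\,\Lambda(m)\big),
$$

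*with constants depending only on $\Delta$ and $\alpha$. Otherwise $R_m(f,\alpha)=\infty$ for every $m\ge2$. The upper bound for doubling $w$ holds on any interval $I$.*

We prove one lemma for each of the three assertions.

**Lemma 5.2.** *Let $w$ be doubling. Then $\Lambda(1)=1$ and $\Lambda(2r)\le\Delta\Lambda(r)$. For $r\ge12\Delta^3$, every matrix satisfies $c\le C(\Lambda(r)\,b+a/r)$, where $C$ depends only on $\Delta$.*

*Proof.* For $r=1$ the constraint forces $H'=H''=H$. Now take intervals admissible for $2r$. If $|H'|\ge|H|/2$, their ratio is at most $\Delta$. Otherwise enlarge $H'$ and $H''$ inside $H$ to twice their length. This at least doubles $q(H')$ and multiplies $\mu(H'')$ by at most $\Delta$. Hence $\Lambda(2r)\le\Delta\Lambda(r)$.

Let $(X,Y)$ be a random pair with means $x\ne y$, and put $h=|x-y|$. The event $\mathcal E=\{|X-Y|\ge h/2\}$ satisfies $E[|X-Y|\mathbf 1_{\mathcal E}]\ge h/2$.

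On $\mathcal E$, let $H$ be the convex hull of $X,Y,x,y$. Choose an interval $H'\subset H$ of length $|X-Y|$ that contains $[x,y]$ or is contained in it. Then

$$
|X-Y|\,\mu([x,y])\le\Delta\,q(H')\le\Delta\big(\Lambda(r)\,q(X,Y)+q(H)/r\big).
$$

The second step uses the definition of $\Lambda$ when $q(H)\le rq(H')$, and is immediate otherwise.

The intervals $[X,Y]$, $[X,x]$ and $[x,y]$ cover $H$, so one of them has at least a third of its length. Therefore

$$
q(H)\le3\Delta^2\big(q(X,Y)+q(X,x)+q(x,y)\big).
$$

Take expectations over $\mathcal E$ in the preceding estimate. The left side is at least $q(x,y)/2$, and the coefficient of $q(x,y)$ on the right is at most $3\Delta^3/r\le1/4$. It follows that

$$
q(x,y)\le C'\big(\Lambda(r)\,Eq(X,Y)+Eq(X,x)/r\big).
$$

This also holds when $x=y$. Apply it for each fixed $\eta$ to $X=Z$ and $Y=E_\eta Z$, average over $\eta$, and use (5.1). □

**Lemma 5.3.** *Let $\lambda$ be nondecreasing, with $\lambda(1)=1$ and $\lambda(2r)\le\Delta\lambda(r)$ for some $\Delta\ge2$. Suppose that for every $r\ge1$ some $2\times2$ amplifier satisfies $c\ge\lambda(r)b/C$ and $a\le Crc$. Then $R_m(f,\alpha)=\Omega(m\lambda(m))$, with a constant depending only on $C$ and $\Delta$.*

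*Proof.* Let $p=\log_2\Delta$ and $L=\lambda(m)$. For $1\le r\le m$ we have $\lambda(r)\ge(r/m)^pL/\Delta$. Fix a large constant $K\ge C\Delta$. Since $R_m\ge m$, we may assume that $m$ is large and that $L\ge2K$.

Let $n=\lfloor\log_2(L/K)\rfloor=O(\log m)$. For $1\le i\le n$ set

$$
\theta_i=2^{-\min\{i,\,n-i\}/2},\qquad r_i=\max\Big\{1,\ m\Big(\frac{C\Delta\,2^i}{\theta_iL}\Big)^{1/p}\Big\},\qquad T_i=\lceil2Cr_i\rceil .
$$

Since $2^i/\theta_i\le(L/K)\,2^{-(n-i)/2}$, we have $r_i\le m$ and $\sum_iT_i=O(n+mK^{-1/p})$. The sum is at most $m/2$ when $K$ and $m$ are large.

Take the amplifier for $r_i$, weighted so that $c_i=2^i$, and let $b_0=c_0=1$. Then $b_i\le C2^i/\lambda(r_i)\le\theta_i$ and $a_i\le T_ic_{i-1}$. Also $1+\sum_i\theta_i<7$. Use the remaining modes as a final phase in Lemma 2.3. This gives $R_m\ge(m/2)\,2^n/7\ge mL/(28K)$. □

For integers $L\ge1$ define

$$
U_L(x,y)=\int_{[x,y]}\min\{(2^L-1)|t-y|,\ |t-x|\}\,w(t)\,dt .
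$$

Averaging a variable that equals $x$ with probability $2^{-L}$, and $y$ otherwise, costs $2^{-L}U_L(x,y)$. The quantity $U_L$ increases with $L$, and $U_1=Q$.

**Lemma 5.4.** *Suppose $R=R_m(f,\alpha)<\infty$ for some $m\ge2$. Then $U_L(x,y)\le(2L)^pQ(x,y)$ for all $x,y,L$, where $p=\log_2(1+2R)$. If $I=\mathbb R$, then $w$ is doubling.*

*Proof.* Let $x\neq y$, and let $\xi$ and $\eta$ each equal $1$ with probability $2^{-L}$. Let $Z=x$ when both equal $1$, and $Z=y$ otherwise. Then $a=b=4^{-L}U_L$ and $a+c=4^{-L}U_{2L}$.

Lemma 2.3 with $n=2$, $T_1=T_2=1$ and $c_0=a$ gives $c\le R(a+b)$. Hence $U_{2L}\le(1+2R)U_L$. Iteration and monotonicity prove the first claim.

Now let $x<y$ and $h=y-x$. Consider the points of $[x,y]$ whose distance from $y$ lies between $2^{-L-1}h$ and $2^{-L}h$. The kernel of $U_L$ is at least $h/4$ there, so their measure is at most $4(2L)^pQ(x,y)/h$. The same holds near $x$. By (2.3), for $\theta<1/2$,

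$$
Q(x,y)-Q(x+\theta h,y-\theta h)\le8\,Q(x,y)\sum_{L\ge1}(2L)^p\min\{2^{-L},\theta\}.
$$

For a small $\theta>0$ depending only on $p$, the right side is at most $Q(x,y)/2$. So trimming an interval by at most a fraction $\theta$ at each end loses at most half of $Q$.

Let $H'\subset H$ with $|H'|\ge|H|/2$, and let $3H$ be the concentric interval of triple length. At most $\lceil6/\theta\rceil$ trimmings turn $3H$ into $H'$. Therefore

$$
|H|\,\mu(H)\le Q(3H)\le2^{\lceil6/\theta\rceil}Q(H')\le2^{\lceil6/\theta\rceil}|H|\,\mu(H'),
$$

where $Q$ of an interval means $Q$ of its endpoints. □

*Proof.* (Theorem 5.1.) Lemma 5.4 handles the case in which $w$ is not doubling. Assume from now on that it is.

Take $r=\max\{12\Delta^3,C\alpha m\}$ in Lemma 5.2. Lemma 2.1 gives

$$
S_j\le(1+1/m)S_{j-1}+C\alpha\Lambda(r)J_{OPT}.
$$

Thus $S_m\le eC\alpha m\Lambda(r)J_{OPT}$, and $\Lambda(r)=O(\Lambda(m))$. This part works on any $I$.

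For the lower bound, take $H'=[z,z+h]$, $H''=[x,x+h]$ and $H$ attaining $\Lambda(r)$ within a factor $2$. Consider the amplifier

$$
\begin{pmatrix}x&x+h\\2z-x&2z-x\end{pmatrix}.
$$

Its entries lie in $3H$, and its column means are $z$ and $z+h/2$. By doubling and (5.1), we have $b\le q(H'')$, $c=\Omega(q(H'))$ and $a=O(q(H))=O(r\,q(H'))$. Lemma 5.3 with $\lambda=\Lambda$ completes the proof. □

## 6 Implications

### 6.1 Comparison with Independent Clustering.

To separate the two algorithms we need a better bound for INDEP than that of [14]. It follows from standard tools. We use the Efron–Stein inequality [6, §3.1]: if $G$ is a function of independent coordinates and $G_j$ does not depend on coordinate $j$, then $\operatorname{Var}G\le\sum_jE(G-G_j)^2$.

**Proposition 6.1.** *INDEP satisfies $J\le\alpha m\min\{\gamma(f),2\sqrt{\kappa(f)}\}\,J_{OPT}$.*

*Proof.* View a block of the output as a function $Z$ of $m$ independent uniform coordinates, and let $h_j=E\,B_f(Z,E_jZ)$. Summed over blocks with their sizes, $h_j$ gives the cost of the $j$th call, which is at most $\alpha J_{OPT}$.

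Average the coordinates one at a time. By (2.1) and Lemma 3.1, $E\,B_f(Z,EZ)\le\gamma\sum_jh_j$.

Next, Efron–Stein and (4.1) give $\operatorname{Var}Z\le\sum_jh_j/\sigma_1$ and $\operatorname{Var}f'(Z)\le4\sigma_2\sum_jh_j$. Hence

$$
E\,B_f(Z,EZ)\le\operatorname{Cov}(Z,f'(Z))\le2\sqrt\kappa\sum_jh_j .
$$

Summing over blocks proves both bounds. □

Together with Theorem 4.2, this gives three-way tensors on which SEQ costs $\Omega(\kappa^{1/4})$ times as much as INDEP, even though every call is solved exactly.

### 6.2 Beta-Divergences

Let $w(x)=x^{\beta-2}$ on $(0,\infty)$. The cases $\beta=0,1,2$ are the Itakura–Saito, Kullback–Leibler and squared Euclidean divergences.

**Corollary 6.2.** *For fixed $\alpha$ and $\beta$, and all $m\ge2$,*

$$
R_m(f,\alpha)=\begin{cases}\infty,&\beta<1,\\ \alpha m,&1\le\beta\le2,\\ \Theta(m^{\beta/2}),&\beta>2.\end{cases}
$$

*For $\beta>2$, INDEP has ratio $O(m)$.*

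*Proof.* Let $\beta<1$ and $y=2^{-L}$ with $L\ge3$. Integrating over $[2y,3y]$ gives $U_L(1,y)=\Omega(y^{\beta-1})$. On the other hand, $Q(1,y)\le\int_y^1t^{\beta-1}dt\le L\max\{1,y^\beta\}$. Their ratio grows exponentially in $L$, so Lemma 5.4 gives $R_m=\infty$.

For $1\le\beta\le2$, the function $1/w$ is concave, and Theorem 3.2 applies with $\gamma=1$.

Let $\beta>2$. Then $\mu([u,v])=\Theta((v-u)v^{\beta-2})$, so $w$ is doubling. Consider intervals admissible for $\Lambda(r)$, with $H=[u,v]$ and $|H'|=h$. The constraint gives $v-u=O(\sqrt r\,h)$. If $u\ge v/2$, their ratio is $O(1)$. Otherwise $v=O(\sqrt r\,h)$, and

$$
\frac{\mu(H')}{\mu(H'')}\le\frac{hv^{\beta-2}}{h^{\beta-1}/(\beta-1)}=O(r^{\beta/2-1}).
$$

Theorem 5.1 now gives the upper bound.

For the lower bound, the amplifier with rows $(1,2)$ and $(2\sqrt r,2\sqrt r)$ has $b=\Theta(1)$, $c=\Theta(r^{\beta/2-1})$ and $a=O(r^{\beta/2})$. Apply Lemma 5.3 with $\lambda(r)=r^{\beta/2-1}$.

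Finally, (5.1) gives $B_f(x,y)=\Theta\big((x^{\beta/2}-y^{\beta/2})^2\big)$. Since means are optimal representatives, every one-way or $m$-way cost is within constant factors of the Euclidean cost of the same partition for the entrywise power $\boldsymbol A^{\beta/2}$. The claim for INDEP follows from the Euclidean case of Proposition 6.1. □

**Remark 6.3** (Itakura–Saito on a bounded range)**.** On $I=(1,M)$, the concave envelope of $1/w=x^2$ is the chord $(1+M)x-M$. Hence $\gamma=(1+M)^2/(4M)$, while $\kappa=M^2$. Both algorithms have ratio at most $\alpha m(1+M)^2/(4M)$, and for SEQ this constant is asymptotically exact.

**Remark 6.4** (What remains open)**.** The lower bounds in Theorems 4.2 and 5.1 concern a prescribed order of the modes. Theorem 3.3 covers all orders, but only for $\alpha>1$ and as $m\to\infty$. We do not know how much the best order gains for finite $m$ or with exact subroutines.
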